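# SHARP SMOOTHNESS OF A CLASS OF GENERALIZED MERIT FUNCTIONS FOR THE SYMMETRIC CONE COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hu, Huang and Lu proved that their two-parameter merit function $\psi_{\theta p}$ for the second-order cone complementarity problem is smooth when $\theta\in(0,1)$ and $p\in(1,2)$. For $\theta=1$, Pan, Kum, Lim and Chen obtained smoothness when $p\in(1,4)$ and left the case $p\ge4$ open. We treat all $\theta\in(0,1]$, all $p>1$ and all symmetric cones. For $1<p<4$, the function is continuously differentiable, and its gradient is Hölder continuous on bounded sets with exponent $\min\{p-1,4/p-1\}$. For $p\ge4$, the function itself is Hölder continuous on bounded sets with exponent $4/p$. On the unit ball, the constants depend only on $p$. If the cone is not polyhedral, these exponents are optimal and differentiability fails for every $p\ge4$.

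**Key words:** *symmetric cone, second-order cone, complementarity function, merit function, Hölder continuity*

**Mathematics Subject Classification:** *90C33, 17C20, 47A55*

## 1 Introduction

Complementarity problems over cones express the optimality conditions of conic programs and many equilibrium models. Let $V$ be a Euclidean Jordan algebra with inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$, let $\mathcal K$ be its cone of squares, and let $\succeq$ be the order induced by $\mathcal K$. Given a continuously differentiable $F:V\to V$, the symmetric cone complementarity problem asks for $x\in V$ with

$$x\succeq0,\qquad F(x)\succeq0,\qquad\langle x,F(x)\rangle=0.\tag{1.1}$$

It includes the nonlinear, the semidefinite and the second-order cone complementarity problem (SOCCP).

**Definition 1.1.** A map $\phi:V\times V\to V$ is a *C-function* if its zeros are exactly the pairs with $x\succeq0$, $y\succeq0$, $\langle x,y\rangle=0$. A nonnegative function on $V$ whose zeros are exactly the solutions of (1.1) is a *merit function*.

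Minimizing a merit function by a gradient method requires it to be smooth, that is, continuously differentiable. For $\theta\in(0,1]$ and $p>1$, we study the family introduced for the SOCCP by Hu, Huang and Lu [8]:

$$\phi_{\theta p}(x,y):=\big(\theta(|x|^p+|y|^p)+(1-\theta)|x+y|^p\big)^{1/p}-x-y,\tag{1.2}$$

$$\psi_{\theta p}(x,y):=\tfrac12\|\phi_{\theta p}(x,y)\|^2,\qquad\Psi_{\theta p}(x):=\psi_{\theta p}(x,F(x)).$$

The choice $\theta=1$, $p=2$ gives the Fischer–Burmeister (FB) function.

The case $p=2$ is well understood. Chen and Tseng [4] proved smoothness of the FB merit function for the SOCCP. On symmetric cones, Lipschitz continuity of the gradient was proved by Kong, Tunçel and Xiu [9] for the FB merit function, and by Pan and Chen [11] for the one-parameter family with $p=2$.

For $p\ne2$, the results known to us for nonpolyhedral cones concern the SOCCP. The main theorem of [8] gives smoothness for $\theta\in(0,1)$ and $p\in(1,2)$, and [8, Remark 4.2] leaves $p>2$ unresolved. Pan, Kum, Lim and Chen [12] proved smoothness for $\theta=1$ and $p\in(1,4)$, as a partial answer to the question of whether it holds for all $p>1$.

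We show that the regularity of $\psi_{\theta p}$ is governed by the number

$$\nu:=\min\{p,\,4/p\}.$$

For $1<p<4$, the function is smooth on every symmetric cone, and

$$\|\nabla\psi_{\theta p}(z)-\nabla\psi_{\theta p}(z')\|\le C\,(\|z\|+\|z'\|)^{2-\nu}\|z-z'\|^{\nu-1}\qquad(z,z'\in V\times V),\tag{1.3}$$

where $C$ depends only on $p$, and not on $\theta$, the rank or the dimension. For $p\ge4$, the function is locally Hölder continuous with exponent $\nu$. On every nonpolyhedral symmetric cone, both exponents are optimal, and $\psi_{\theta p}$ is smooth if and only if $p<4$. In particular, the remaining case of the question in [12] has a negative answer.

**Remark 1.2.** (i) The second-order cone $\mathcal K^n$ is nonpolyhedral exactly when $n\ge3$. Its trace inner product is a constant multiple of the usual one, so our results apply block by block to the setting of [8].

(ii) The negative results for $p>2$ need a nonpolyhedral cone. On the orthant, $\psi_{\theta p}$ is a sum of functions of two variables that are smooth off the origin and positively homogeneous of degree two. It is therefore smooth for all $p>1$.

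The proof in [8] follows explicit gradient formulae to the boundary of the cone. We instead estimate second differences of $\psi_{\theta p}$, after replacing the expression under the $p$-th root by an affine path inside the cone.

Section 2 collects facts on Jordan algebras. Section 3 shows that (1.2) is a C-function and proves two lemmas. Section 4 contains the regularity theorems and their converses. Examples and conclusions follow in Sections 5 and 6.

## 2 Preliminaries

Throughout, $\theta\in(0,1]$, $p>1$, and $C$ denotes positive constants that **depend only on $p$**. Our reference for Jordan algebras is [5]. The unit is $e$, and $a\succ0$ means $a\in\operatorname{int}\mathcal K$. The quadratic representation $P(\xi)a:=2\xi\circ(\xi\circ a)-\xi^2\circ a$ is self-adjoint and maps $\mathcal K$ into itself. Since $\mathcal K$ is self-dual,

$$a\succeq0,\quad\pm w\preceq v\quad\Longrightarrow\quad|\langle a,w\rangle|\le\langle a,v\rangle.\tag{2.1}$$

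A Jordan frame $c_1,\dots,c_r$ gives the orthogonal Peirce decomposition $V=\bigoplus_{i\le j}V_{ij}$, and we write $\xi=\sum_{i\le j}\xi_{ij}$. Let $a=\sum a_ic_i$ and $b=\sum b_ic_i$. Multiplication by $a$ acts on $V_{ij}$ as the scalar $(a_i+a_j)/2$. Hence

$$\langle\xi^2,a\rangle=\sum_{i\le j}\frac{a_i+a_j}2\|\xi_{ij}\|^2,\qquad\langle P(\xi)a,b\rangle=\sum_{i\le j}\frac{a_ib_j+a_jb_i}2\|\xi_{ij}\|^2.\tag{2.2}$$

For a scalar function $f$, put $f(a):=\sum f(a_i)c_i$. If $f$ is $C^1$ on an open interval containing the $a_i$, this Löwner operator is $C^1$ near $a$, and

$$Df(a)\xi=\sum_{i\le j}f^{[1]}(a_i,a_j)\,\xi_{ij};\tag{2.3}$$

see [14]. Here $f^{[1]}$ is the divided difference, equal to $f'$ on the diagonal. In particular, $Df(a)$ is self-adjoint and the gradient of $\operatorname{tr}f(a)$ is $f'(a)$.

**Lemma 2.1** ([6]). *If $x,y\succeq0$ and $\langle x,y\rangle=0$, then $x=\sum x_ic_i$ and $y=\sum y_ic_i$ for a common Jordan frame, with $x_iy_i=0$ for all $i$.*

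The next standard fact transfers statements about two matrices to $V$. We write $\operatorname{Tr}$ for the matrix trace.

**Lemma 2.2.** *Let $V'$ be the subalgebra generated by $e$ and two elements of $V$. There are finitely many unital Jordan homomorphisms $\pi_l$ from $V'$ into algebras of complex Hermitian matrices, and weights $\omega_l>0$, such that $\operatorname{tr}a=\sum_l\omega_l\operatorname{Tr}\pi_l(a)$ on $V'$. The $\pi_l$ commute with Löwner operators and their derivatives, and $a\succeq0$ if and only if every $\pi_l(a)$ is positive semidefinite.*

*Proof.* The algebra $V'$ is Euclidean, and it is special by the Shirshov–Cohn theorem [7]. By the classification of simple Euclidean Jordan algebras, each of its simple ideals embeds unitally into complex Hermitian matrices [5, 7]. On such an ideal, $\operatorname{tr}$ and $\operatorname{Tr}$ define associative inner products, so they are positive multiples of each other [5, Proposition III.4.1].

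The direct sum of the embeddings is injective, so it preserves minimal polynomials and spectra. This gives the assertion on positivity and, by polynomial interpolation, the assertion on Löwner operators. Derivatives are limits of difference quotients in $V'$. □

Define

$$N(a):=\operatorname{tr}|a|^{2/p}\qquad(a\in V).$$

**Proposition 2.3.** (i) *Let $0\preceq a\preceq b$ and $0<\delta\le1$. Then $a^\delta\preceq b^\delta$ and $N(a)\le N(b)$. If $a\succ0$, then also $b^{-\delta}\preceq a^{-\delta}$.*

(ii) *The map $a\mapsto a^{1/p}$ is concave on $\mathcal K$ with respect to $\preceq$, and it is $C^\infty$ along segments in $\operatorname{int}\mathcal K$.*

(iii) *If $p\ge2$, then $N$ is subadditive on $V$. If $p\le2$, then $N^{p/2}$ is subadditive on $V$. In both cases $N(a+b)\le C(N(a)+N(b))$.*

*Proof.* For matrices, these are the Löwner–Heinz theorem, operator concavity of roots, Rotfel'd's inequality and the triangle inequality for Schatten norms [2]. Each statement involves two elements, so Lemma 2.2 applies. □

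The following lemma is a Jordan version of the Kadison–Choi inequality for positive maps, and its proof uses the same diagonalization.

**Lemma 2.4.** *For $\xi,b,d\in V$ and $w\succ0$,*

$$\langle\xi,b\circ d\rangle^2\le\langle P(\xi)w^{-1},b^2\rangle\,\langle w,d^2\rangle.$$

*Proof.* Take a spectral decomposition $P(w^{-1/2})\xi=\sum\lambda_ic_i$, and put $f_i:=P(w^{1/2})c_i\succeq0$. Then $w=\sum f_i$ and $\xi=\sum\lambda_if_i$. The identity $P(P(u)v)=P(u)P(v)P(u)$ gives $P(\xi)w^{-1}=\sum\lambda_i^2f_i$. Each bilinear form $(b,d)\mapsto\langle f_i,b\circ d\rangle$ is positive semidefinite, so

$$|\langle\xi,b\circ d\rangle|\le\sum_i|\lambda_i|\langle f_i,b^2\rangle^{1/2}\langle f_i,d^2\rangle^{1/2}.$$

Now apply the Cauchy–Schwarz inequality to the sum. □

## 3 Complementarity Function

For $z=(x,y)\in V\times V$, put

$$s(z):=\theta(|x|^p+|y|^p)+(1-\theta)|x+y|^p,\qquad t(z):=s(z)^{1/p},\qquad\ell(z):=x+y.$$

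The next theorem is known for second-order cones [8, 12], and for symmetric cones when $\theta=1$ and $p$ is an integer [15]. We include a short proof that covers all our parameters.

**Theorem 3.1.** *The map $\phi_{\theta p}$ is a C-function. Hence $\Psi_{\theta p}$ is a merit function for (1.1).*

*Proof.* The equation $\phi_{\theta p}(x,y)=0$ is equivalent to $\ell\succeq0$ and $\ell^p=|x|^p+|y|^p$. Complementary pairs satisfy these conditions by Lemma 2.1.

Conversely, assume the conditions. Proposition 2.3(i) gives $x\preceq|x|\preceq\ell$, so $y\succeq0$. Likewise $x\succeq0$. The same proposition shows that $w:=\ell^{p-1}-x^{p-1}$ and $w':=\ell^{p-1}-y^{p-1}$ lie in $\mathcal K$. Since

$$\langle x,w\rangle+\langle y,w'\rangle=\operatorname{tr}(\ell^p-x^p-y^p)=0,$$

we have $\langle x,w\rangle=0$. By Lemma 2.1, $\ell=(x^{p-1}+w)^{1/(p-1)}=x+w^{1/(p-1)}$. Thus $y=w^{1/(p-1)}$ is orthogonal to $x$. □

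**Lemma 3.2.** *For all $z$, we have $\pm\ell(z)\preceq4t(z)$, $N(s(z))\le C\|z\|^2$ and $\psi_{\theta p}(z)\le C\|z\|^2$.*

*Proof.* By Proposition 2.3(i), $|x+y|\preceq2t$ if $\theta\le\frac12$, and $|x|,|y|\preceq2t$ if $\theta\ge\frac12$. This proves the first assertion. The others follow from Proposition 2.3(iii), because $N(|a|^p)=\|a\|^2$ and $N(s)=\|t\|^2$. □

From now on,

$$g(\lambda):=|\lambda|^p,\qquad\kappa:=\min\{2,4/p\}\ge\nu.$$

We need a dimension-free bound on the Taylor remainder of $g$. The tools used for it, dyadic decomposition and the Cayley transform, come from operator perturbation theory; see Aleksandrov and Peller [1], Ricard [13], and McDonald and Sukochev [10]. Related higher-order estimates appear in [3].

**Lemma 3.3.** *Let $a,h\in V$ and $E:=(\|a\|+\|h\|)^{2-\kappa}\|h\|^\kappa$.*

(i) *The remainder $\rho:=g(a+h)-g(a)-Dg(a)h$ satisfies $N(\rho)\le CE$.*

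(ii) *If $p>2$, there is $d\in V$ with $Dg(a)h=|a|^{p/2}\circ d$ and $N(d^2)\le CE$.*

*Proof.* In (ii), take $d:=2Dg_0(a)h$ with $g_0(\lambda):=|\lambda|^{p/2}$. The required identity is then the product rule. By Lemma 2.2, and Hölder's inequality for the sum over $l$, it suffices to prove both bounds for Hermitian matrices $a=A$, $h=H$.

Let $\mu_1(X)\ge\mu_2(X)\ge\cdots$ be the singular values of a matrix $X$, extended by zeros, and abbreviate $\mu_k:=\mu_k(H)$. We use Ky Fan's inequalities

$$\mu_{j+k-1}(X+Y)\le\mu_j(X)+\mu_k(Y),\qquad\mu_{j+k-1}(XY)\le\mu_j(X)\mu_k(Y).\tag{3.1}$$

Put $\varrho:=\kappa/2\le1$ and $S_m(X):=\sum_{k\le m}\mu_k(X)^\varrho$. Rotfel'd's inequality [2] says that $S_\infty$ is subadditive. So is each $S_m$: multiply $X+Y$ by the projection onto its first $m$ left singular vectors, and apply subadditivity of $S_\infty$.

**Part I** We prove (i). If $p=2$, then $\rho=H^2$ and the bound is clear, so let $p\ne2$. Write

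$$\mathcal R_f:=f(A+H)-f(A)-Df(A)H.$$

This matrix is linear in $f$ and depends only on the values of $f$ and $f'$ at finitely many points.

**Step 1** Let $U(\lambda):=(\lambda-\mathrm i)/(\lambda+\mathrm i)$. For $j=0,1$, the matrix $U_j:=U(A+jH)$ is unitary and $R_j:=(A+jH+\mathrm i)^{-1}$ is a contraction. With $\dot U:=DU(A)H$, the resolvent identity gives

$$U_1-U_0=2\mathrm iR_1HR_0,\qquad\dot U=2\mathrm iR_0HR_0,\qquad U_1-U_0-\dot U=-2\mathrm iR_1HR_0HR_0.$$

For $n\ge1$, telescoping yields

$$\begin{aligned}\mathcal R_{U^n}&=\sum_{l=0}^{n-1}\big[U_1^l(U_1-U_0)-U_0^l\dot U\big]U_0^{n-1-l}\\&=\sum_{l=0}^{n-1}\big[(U_1^l-U_0^l)\dot U+U_1^l(U_1-U_0-\dot U)\big]U_0^{n-1-l}.\end{aligned}$$

The first line is a sum of $2n$ terms $2X_1HX_2$, where the $X_i$ are contractions. After telescoping $U_1^l-U_0^l$, the second line is a sum of at most $n^2$ terms $4X_1HX_2HX_3$ of the same kind. By (3.1),

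$$\mu_{2n^2(k-1)+1}(\mathcal R_{U^n})\le4n^2\min\{\mu_k,\mu_k^2\}.$$

Hence $S_m(\mathcal R_{U^n})\le8n^4\sum_{k\le m}\min\{\mu_k,\mu_k^2\}^\varrho$. Taking adjoints gives the same bound for negative $n$.

**Step 2** Using a dyadic partition of unity, fix a $C^\infty$ function $\chi$, supported in $1\le|\lambda|\le4$, with

$$g(\lambda)=\sum_{j\in\mathbb Z}2^{jp}\chi(2^{-j}\lambda).$$

The function $\chi\circ U^{-1}$ extends to a $C^\infty$ function on the unit circle. Thus $\chi=\sum_n\hat\chi_nU^n$ in $C^1(\mathbb R)$, with $\sum_nn^4|\hat\chi_n|^\varrho<\infty$.

Let $\rho_j$ be the remainder of $2^{jp}\chi(2^{-j}\,\cdot)$, so that $\rho=\sum_j\rho_j$. Step 1, applied to $2^{-j}A$ and $2^{-j}H$, gives

$$S_m(\rho_j)\le C\sum_{k\le m}\min\{2^{j(p-1)}\mu_k,\ 2^{j(p-2)}\mu_k^2\}^\varrho.\tag{3.2}$$

**Step 3** Suppose $p<2$, so that $\varrho=1$. Sum (3.2) over $j$, splitting each series at $2^j=\mu_k$. This gives $\sum_{k\le m}\mu_k(\rho)\le C\sum_{k\le m}\mu_k^p$ for every $m$. The increasing convex function $\lambda^{2/p}$ preserves weak majorization, so $N(\rho)\le C\sum_k\mu_k^2=CE$.

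Suppose $p>2$, so that $\varrho=2/p$. Put $\alpha_k:=\mu_k(A)+\mu_k(A+H)$ and $m_j:=\#\{k:\alpha_k\ge2^j\}$. The matrices $\chi(2^{-j}A)$ and $\chi(2^{-j}(A+H))$ have rank at most $m_j$. In an eigenbasis of $A$, the derivative term of $\rho_j$ is supported on at most $m_j$ rows and $m_j$ columns. Hence $\operatorname{rank}\rho_j\le4m_j$. By (3.2),

$$N(\rho)\le4\sum_jS_{m_j}(\rho_j)\le C\sum_k\mu_k^{4/p}\sum_{j:\,2^j\le\alpha_k}2^{j(2-4/p)}\le C\sum_k\mu_k^{4/p}\alpha_k^{2-4/p}.$$

Hölder's inequality bounds the last sum by $CE$.

**Part II** We prove (ii). Let $B:=|A|^{p/2-1}$. In an eigenbasis of $A$, the mean value theorem gives $|d_{ij}|\le p(B_{ii}+B_{jj})|H_{ij}|$. Thus $d=BH'+H'B$, where $\|H'\|\le p\|H\|$ in the Frobenius norm. By (3.1), $\mu_{4k-3}(d)\le2\mu_k(B)\mu_k(H')$. Therefore

$$N(d^2)=\sum_k\mu_k(d)^{4/p}\le C\sum_k\mu_k(A)^{2-4/p}\mu_k(H')^{4/p}\le CE.\qquad\square$$

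## 4 Smoothness of Merit Function $\Psi_{\theta p}$

Write $\psi:=\psi_{\theta p}$. All the positive results rest on the following estimates.

**Theorem 4.1.** *Let $\theta\in(0,1]$, $p>1$, $z,h\in V\times V$ and $M:=\|z\|+\|h\|$. Then*

$$|\psi(z+h)+\psi(z-h)-2\psi(z)|\le CM^{2-\nu}\|h\|^\nu.\tag{4.1}$$

*If $p\ge4$, then also*

$$|\psi(z+h)-\psi(z)|\le CM^{2-\nu}\|h\|^\nu.\tag{4.2}$$

*Proof.* Assume $h\ne0$, and put $E:=M^{2-\kappa}\|h\|^\kappa$. Note that $\|h\|^2\le E\le M^{2-\nu}\|h\|^\nu$. Part I constructs a smooth substitute for $\tau\mapsto\psi(z+\tau h)$, and Part II bounds the error. Parts III and IV bound the derivatives of the substitute.

**Part I** Define the linear maps

$$a_1(z):=\theta^{1/p}x,\qquad a_2(z):=\theta^{1/p}y,\qquad a_3(z):=(1-\theta)^{1/p}(x+y),$$

so that $s(z)=\sum_kg(a_k(z))$. Abbreviate $a_k:=a_k(z)$ and $h_k:=a_k(h)$, and put

$$u:=\sum_{k=1}^3Dg(a_k)h_k,\qquad\rho_\tau:=s(z+\tau h)-s(z)-\tau u.$$

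If $p>2$, Lemma 3.3(ii) gives $u=\sum_k|a_k|^{p/2}\circ d_k$ with $N(d_k^2)\le CE$. If $p\le2$, set $d_k:=0$. Choose $\varepsilon>0$ with $N(\varepsilon e)\le E$, and let

$$Q:=\varepsilon e+\sum_{\tau=\pm1,\pm2}|\rho_\tau|+\sum_{k=1}^3d_k^2\succ0.$$

By Lemma 3.3 and Proposition 2.3(iii),

$$N(Q)\le CE.\tag{4.3}$$

Consider the affine path $\sigma(\tau):=s(z)+\tau u+2Q$. Since $\pm\rho_\tau\preceq Q$ at the chosen points,

$$s(z+\tau h)\preceq\sigma(\tau)\preceq s(z+\tau h)+3Q\qquad(\tau=0,\pm1,\pm2).\tag{4.4}$$

In particular $\sigma(\pm2)\succeq0$, and taking convex combinations with $\sigma(0)$ gives

$$\sigma(\tau)\succeq\tfrac12\sigma(0)=\tfrac12s(z)+Q\succ0\qquad(|\tau|\le1).\tag{4.5}$$

On $[-1,1]$ we may therefore define the $C^\infty$ functions

$$T(\tau):=\sigma(\tau)^{1/p},\qquad w(\tau):=T(\tau)-\ell(z+\tau h),\qquad G(\tau):=\tfrac12\|w(\tau)\|^2.$$

By Lemma 3.2 and (4.4), $\pm\ell(z+\tau h)\preceq4T(\tau)$ at $\tau=\pm1$. Concavity of $T$ extends this to $[-1,1]$. Thus

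$$\pm w(\tau)\preceq5T(\tau)\qquad(|\tau|\le1).\tag{4.6}$$

**Part II** We show that

$$|G(\tau)-\psi(z+\tau h)|\le CM^{2-\nu}\|h\|^\nu\qquad(\tau=0,\pm1).\tag{4.7}$$

Evaluate $s,t,\ell$ at $z+\tau h$. Then $T-t\succeq0$ and $\pm(T+t-2\ell)\preceq5(T+t)$. By (2.1) and (4.4),

$$|G-\psi|=\tfrac12|\langle T-t,T+t-2\ell\rangle|\le\tfrac52\big(\|T\|^2-\|t\|^2\big)\le\tfrac52\big(N(s+3Q)-N(s)\big).$$

If $p\ge2$, subadditivity and (4.3) bound this by $CE$. If $p<2$, then $N(s)\le CM^2$ and $N(Q)\le C\|h\|^2$, so

$$N(s+3Q)-N(s)\le\big(N(s)^{p/2}+3N(Q)^{p/2}\big)^{2/p}-N(s)\le CM^{2-p}\|h\|^p.$$

This proves (4.7).

**Part III** We show that $|G''|\le CE$ on $[-1,1]$. Together with (4.7), this gives (4.1).

Fix $\tau$, write $\sigma=\sigma(\tau)=\sum\sigma_ic_i$, and use the Peirce decomposition of this frame. Put

$$\gamma:=1-2/p,\qquad m_{ij}:=\max\{\sigma_i,\sigma_j\},\qquad n_{ij}:=\min\{\sigma_i,\sigma_j\},$$

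$$q_{ij}:=\begin{cases}m_{ij}^{1+\gamma},&p\le2,\\ m_{ij}n_{ij}^\gamma,&p>2,\end{cases}\qquad J:=\sum_{i\le j}\frac{\|u_{ij}\|^2}{q_{ij}},\qquad\xi:=\sum_{i\le j}\frac{u_{ij}}{q_{ij}}.$$

Then $\langle\xi,u\rangle=\sum q_{ij}\|\xi_{ij}\|^2=J$. By (4.5), $|a_k|^p\preceq2\sigma$ and $Q\preceq\sigma$.

**Step 1** We claim that $J\le CE$.

Let $p\le2$. The mean value theorem gives $g^{[1]}(\lambda,\lambda')^2\le p^2(|\lambda|^{2p-2}+|\lambda'|^{2p-2})$. Use (2.2) and (2.3) in a frame of $a_k$, and then Proposition 2.3(i) with the exponent $1+\gamma\in(0,1]$:

$$\|Dg(a_k)\xi\|^2\le2p^2\langle\xi^2,|a_k|^{2p-2}\rangle\le C\langle\xi^2,\sigma^{1+\gamma}\rangle\le CJ.$$

Hence $J=\sum_k\langle Dg(a_k)\xi,h_k\rangle\le CJ^{1/2}\|h\|$, which gives the claim.

Let $p>2$, so that $0<\gamma<1$. Lemma 2.4 with the weight $\sigma^{-\gamma}$ gives

$$\langle\xi,|a_k|^{p/2}\circ d_k\rangle^2\le2\langle P(\xi)\sigma^\gamma,\sigma\rangle\,\langle\sigma^{-\gamma},Q\rangle.$$

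The first inner product on the right is at most $J$, by (2.2) and $m_{ij}^\gamma n_{ij}\le m_{ij}n_{ij}^\gamma$. The second is at most $\langle Q^{-\gamma},Q\rangle=N(Q)$. Taking square roots and summing over $k$, we get $J\le C(JN(Q))^{1/2}$. The claim follows from (4.3).

**Step 2** The inequality $1-\lambda^\delta\le1-\lambda$, valid for $\lambda,\delta\in(0,1]$, has two consequences at $(\sigma_i,\sigma_j)$. The divided difference of $\lambda^{1/p}$ lies in $[0,m_{ij}^{1/p-1}]$. If $p>2$, the divided difference of $f(\lambda):=\lambda^{-\gamma}$ is at least $-1/q_{ij}$. If $p\le2$, the latter is nonnegative. By (2.3),

$$\|T'\|^2\le\sum_{i\le j}m_{ij}^{-1-\gamma}\|u_{ij}\|^2\le J.$$

The first derivative of $\frac12\|T\|^2=\frac12\operatorname{tr}\sigma^{2/p}$ is $\frac1p\langle\sigma^{-\gamma},u\rangle$. Differentiating again,

$$\|T'\|^2+\langle T,T''\rangle=\frac1p\sum_{i\le j}f^{[1]}(\sigma_i,\sigma_j)\|u_{ij}\|^2\ge-J.$$

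Thus $\langle T,-T''\rangle\le2J$. Concavity gives $-T''\succeq0$, so (2.1) and (4.6) yield $|\langle w,T''\rangle|\le10J$. Consequently,

$$|G''|\le\|T'-\ell(h)\|^2+|\langle w,T''\rangle|\le12J+2\|\ell(h)\|^2\le CE.$$

**Part IV** Let $p\ge4$. By (4.7), the estimate (4.2) follows once $|G'|\le CE$ on $[-1,1]$. Let $W$ be the derivative of $a\mapsto a^{1/p}$ at $\sigma$, applied to $w$. By self-adjointness,

$$G'=\langle W,u\rangle-\langle w,\ell(h)\rangle.$$

From $\sigma(\tau)\preceq\sigma(1)+\sigma(-1)$, (4.3) and (4.4), we get $\|T\|^2=N(\sigma)\le CM^2$. Hence $|\langle w,\ell(h)\rangle|\le CM\|h\|\le CE$.

For the other term, we first prove

$$P(W)\sigma\preceq C\sigma^{4/p-1}.\tag{4.8}$$

This involves only $\sigma$ and $w$. By Lemma 2.2 we may take them to be matrices, with $T=\operatorname{diag}(t_i)$. By (4.6), $w=T^{1/2}KT^{1/2}$ with $\|K\|_{\rm op}\le5$. The matrix $X:=T^{p/2}WT^{p/2-2}$ has entries

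$$X_{ij}=\Omega(\log t_i-\log t_j)K_{ij},\qquad\Omega(\lambda):=\exp(\lambda)\frac{\sinh(\lambda/2)}{\sinh(p\lambda/2)},\qquad\Omega(0):=\frac1p.$$

Since $p>3$, $\Omega$ is a Schwartz function. Fourier inversion gives $X=\int_{\mathbb R}\hat\Omega(\zeta)T^{\mathrm i\zeta}KT^{-\mathrm i\zeta}\,d\zeta$ with $\hat\Omega\in L^1$, so $\|X\|_{\rm op}\le C$. Therefore $W\sigma W=T^{2-p/2}X^*XT^{2-p/2}\preceq CT^{4-p}$, which is (4.8).

As $-1<4/p-1\le0$, we have $\sigma^{4/p-1}\preceq Q^{4/p-1}$. Lemma 2.4 with the weight $Q^{-\gamma}$ now gives

$$\langle W,|a_k|^{p/2}\circ d_k\rangle^2\le2\langle Q^\gamma,P(W)\sigma\rangle\,\langle Q^{-\gamma},Q\rangle\le CN(Q)^2.$$

Thus $|\langle W,u\rangle|\le CE$, and (4.2) follows. □

**Theorem 4.2.** *Let $\theta\in(0,1]$ and $1<p<4$. Then $\psi_{\theta p}$ is smooth on $V\times V$ and satisfies (1.3).*

*Its gradient at $z=(x,y)$ is given as follows. Let $c$ be the sum of the spectral idempotents of $t(z)$ with positive eigenvalue, and let $V_\lambda:=\{\xi:c\circ\xi=\lambda\xi\}$. There is a unique $w\in V_1$ with $Dg(t(z))w=\phi_{\theta p}(z)$, and*

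$$\begin{aligned}\nabla_x\psi_{\theta p}(z)&=\big(\theta Dg(x)+(1-\theta)Dg(x+y)\big)w-\phi_{\theta p}(z),\\\nabla_y\psi_{\theta p}(z)&=\big(\theta Dg(y)+(1-\theta)Dg(x+y)\big)w-\phi_{\theta p}(z).\end{aligned}\tag{4.9}$$

*Proof.* **Part I** Here $\nu>1$, and we apply the classical dyadic argument for second differences. Fix $z$, and put $L_j(h):=2^j(\psi(z+2^{-j}h)-\psi(z))$ for $j\ge0$. By (4.1) at the point $z+2^{-j-1}h$,

$$|L_j(h)-L_{j+1}(h)|\le C2^{-j(\nu-1)}(\|z\|+\|h\|)^{2-\nu}\|h\|^\nu.$$

So $L_j$ converges locally uniformly to a continuous function $L$. The remainder $R(z,h):=\psi(z+h)-\psi(z)-L(h)$ satisfies

$$|R(z,h)|\le C(\|z\|+\|h\|)^{2-\nu}\|h\|^\nu.\tag{4.10}$$

Apply (4.1) at $z+2^{-j}(h+h')$ with increment $2^{-j}(h-h')$, multiply by $2^j$, and let $j\to\infty$. This gives $L(2h)+L(2h')=2L(h+h')$. Since $L(0)=0$, the continuous function $L$ is linear. Hence $\psi$ is differentiable at $z$.

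For any $z',k\in V\times V$,

$$\langle\nabla\psi(z')-\nabla\psi(z),k\rangle=R(z,z'-z+k)-R(z,z'-z)-R(z',k).$$

Taking the supremum over $\|k\|=\|z'-z\|$ and using (4.10), we obtain (1.3).

**Part II** We compute the gradient. Since $\langle e-c,s(z)\rangle=0$, every spectral idempotent of $x$ or $y$ with nonzero eigenvalue is orthogonal to $e-c$. By Lemma 2.1, $x,y\in V_1$.

The automorphism $P(2c-e)$ is the identity on $V_1\oplus V_0$ and minus the identity on $V_{1/2}$. It preserves $\psi$ and fixes $z$, so the partial gradients have no component in $V_{1/2}$. For $h\in V_0\times V_0$,

$$\psi(z+h)=\psi(z)+\psi(h)=\psi(z)+O(\|h\|^2),$$

so they have no component in $V_0$ either.

We may thus compute in the algebra $V_1$, where $s(z)$ is invertible. There $Dg(t(z))$ is positive definite by (2.3), and the chain rule applied to $g(t)=s$ gives (4.9). □

We turn to the converse. Suppose that $\mathcal K$ is not polyhedral. Then, for any Jordan frame, some $V_{ij}$ with $i<j$ is nonzero, since otherwise $\mathcal K$ is an orthant. Relabel so that $V_{12}\ne\{0\}$, and choose $v\in V_{12}$ with $v^2=c_1+c_2$ [5, Proposition IV.1.4]. The identification

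$$\alpha c_1+\xi v+\delta c_2\ \longleftrightarrow\ \begin{pmatrix}\alpha&\xi\\\xi&\delta\end{pmatrix}$$

preserves the Jordan product and the trace.

**Lemma 4.3.** *Let $\theta\in(0,1]$, $p>2$, and let $c_1,v$ be as above. Let $\alpha,\beta,\xi,\eta\in\mathbb R$ satisfy $\alpha\eta\ne\beta\xi$. If $\theta=1$, assume also that $\alpha\beta\ne0$. Then there is $\Gamma>0$ such that, as $\tau\to0$,*

$$\psi(\alpha c_1+\tau\xi v,\ \beta c_1+\tau\eta v)=\psi(\alpha c_1,\beta c_1)+\tfrac12\Gamma^{2/p}|\tau|^{4/p}+o(|\tau|^{4/p}).\tag{4.11}$$

*Proof.* If $\alpha\ne0$, the matrix $\alpha c_1+\tau\xi v$ has eigenvalues $\alpha+O(\tau^2)$ and $O(\tau^2)$. The first has a unit eigenvector $(1,\tau\xi/\alpha)+O(\tau^2)$. Therefore

$$|\alpha c_1+\tau\xi v|^p=|\alpha|^{p-2}\begin{pmatrix}\alpha^2&\tau\alpha\xi\\\tau\alpha\xi&\tau^2\xi^2\end{pmatrix}+\begin{pmatrix}O(\tau^2)&O(\tau^2)\\O(\tau^2)&o(\tau^2)\end{pmatrix}.$$

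This also holds for $\alpha=0$, because $p>2$. Put

$$\omega_1:=\theta|\alpha|^{p-2},\qquad\omega_2:=\theta|\beta|^{p-2},\qquad\omega_3:=(1-\theta)|\alpha+\beta|^{p-2},$$

$$\Lambda:=\omega_1\alpha^2+\omega_2\beta^2+\omega_3(\alpha+\beta)^2>0.$$

Add the expansions of the three terms of $s$. We get $\operatorname{tr}s=\Lambda+O(\tau^2)$ and, by Lagrange's identity,

$$\det s=\tau^2(\alpha\eta-\beta\xi)^2(\omega_1\omega_2+\omega_1\omega_3+\omega_2\omega_3)+o(\tau^2).$$

The hypotheses ensure that at least two of the $\omega_k$ are positive. So the eigenvalues of this $2\times2$ matrix are $s_+=\Lambda+O(\tau^2)$ and $s_-=\Gamma\tau^2+o(\tau^2)$, with $\Gamma>0$.

The corresponding spectral projections $f_+,f_-$ differ from $c_1,c_2$ by $O(\tau)$ off the diagonal and by $O(\tau^2)$ on it. Now

$$\psi=\tfrac12\|s_+^{1/p}f_+-\ell\|^2+\tfrac12s_-^{2/p}-s_-^{1/p}\langle f_-,\ell\rangle.$$

The first term is $\psi(\alpha c_1,\beta c_1)+O(\tau^2)$, and $\langle f_-,\ell\rangle=O(\tau^2)$. Since $4/p<2$, (4.11) follows. □

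We can now state the main result.

**Theorem 4.4.** *Let $V$ be a Euclidean Jordan algebra, $\theta\in(0,1]$, and let $F:V\to V$ be smooth.*

(i) *If $1<p<4$, then $\Psi_{\theta p}$ is smooth on $V$. If in addition $DF$ is locally Lipschitz, then $\nabla\Psi_{\theta p}$ is locally Hölder continuous with exponent $\min\{p-1,4/p-1\}$.*

(ii) *If $p\ge4$, then $\Psi_{\theta p}$ is locally Hölder continuous with exponent $4/p$.*

(iii) *Suppose that $\mathcal K$ is not polyhedral, and take $F(x)=x-c_1$ with $c_1$ as above. Then the exponents in (i) and (ii) cannot be increased, and $\Psi_{\theta p}$ is not differentiable at $2c_1$ for any $p\ge4$.*

*Consequently, on a nonpolyhedral symmetric cone, $\psi_{\theta p}$ is smooth if and only if $p<4$, and the Hölder exponents in (1.3) and (4.2) are optimal.*

*Proof.* Assertion (i) follows from Theorem 4.2 and

$$\nabla\Psi_{\theta p}(x)=\nabla_x\psi(x,F(x))+DF(x)^*\nabla_y\psi(x,F(x)).$$

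Assertion (ii) follows from (4.2).

For (iii), note that a function whose gradient is locally Hölder continuous with exponent $\delta$ has second differences $O(|\tau|^{1+\delta})$.

If $p>2$, apply Lemma 4.3 with $(\alpha,\beta,\xi,\eta)=(2,1,1,1)$. It gives

$$\Psi_{\theta p}(2c_1+\tau v)-\Psi_{\theta p}(2c_1)\sim\tfrac12\Gamma^{2/p}|\tau|^{4/p}.$$

This excludes all larger exponents, and it excludes differentiability at $2c_1$ when $p\ge4$.

If $p<2$, then for small $\tau$,

$$\begin{aligned}\Psi_{\theta p}(\tau c_1)&=\tfrac12\Big(\big[\theta|\tau|^p+\theta(1-\tau)^p+(1-\theta)(1-2\tau)^p\big]^{1/p}+1-2\tau\Big)^2\\&=2-2(4-\theta)\tau+\tfrac{2\theta}p|\tau|^p+O(\tau^2).\end{aligned}$$

The second difference at $0$ has exact order $|\tau|^p$, so the exponent $p-1$ is optimal.

If $p=2$, an exponent larger than one would force $\Psi_{\theta p}$ to be affine. This is impossible, since it is nonnegative and nonconstant.

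Finally, any better regularity of $\psi_{\theta p}$ would pass to $\Psi_{\theta p}$ for this affine $F$. This proves the last statement. □

## 5 Examples

Both examples concern the SOCCP.

**Example 5.1.** The failure at $p=4$ can be seen in closed form. In $\mathcal K^3$, take $c_1=(\frac12,\frac12,0)$, $c_2=(\frac12,-\frac12,0)$ and $v=(0,0,1)$. For $x=c_1+\tau v$ and $y=c_1-\tau v$,

$$s=\big(16-14\theta+6\theta\tau^2+2\theta\tau^4\big)c_1+2\theta\tau^2(1+\tau^2)\,c_2.$$

With the trace inner product,

$$\psi_{\theta4}(x,y)=\tfrac12\Big(\big(16-14\theta+6\theta\tau^2+2\theta\tau^4\big)^{1/4}-2\Big)^2+|\tau|\sqrt{\theta(1+\tau^2)/2}.$$

The first term is analytic in $\tau$. The second has a corner at $\tau=0$ for every $\theta\in(0,1]$.

**Example 5.2.** Let $\mathcal K=\mathcal K^n$ with $n\ge3$, and let $\theta\in(0,1)$ and $p\ge4$. Then $\psi_{\theta p}$ fails to be differentiable exactly at the points $z\ne0$ with $s(z)\notin\operatorname{int}\mathcal K^n$.

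Indeed, at such a point $s(z)$ is a positive multiple of a primitive idempotent $c_1$. The first argument in Part II of the proof of Theorem 4.2 gives $z=(\alpha c_1,\beta c_1)$, and Lemma 4.3 applies with $(\xi,\eta)=(-\beta,\alpha)$. At all other points, differentiability follows from (2.3) or, for $z=0$, from Lemma 3.2.

For the strongly monotone map $F(x)=x-c_1$, problem (1.1) has the unique solution $c_1$. Lemma 4.3 with $(\alpha,\beta,\xi,\eta)=(1,0,1,1)$ shows that $\Psi_{\theta p}$ is not differentiable at this solution.

## 6 Conclusions

For every $\theta\in(0,1]$ and every nonpolyhedral symmetric cone, the exact order of regularity of $\psi_{\theta p}$ is $\min\{p,4/p\}$. On these cones, the function is smooth precisely for $1<p<4$, and its gradient is locally Lipschitz only for $p=2$. The constants in the upper estimates do not depend on $\theta$ or on the cone.

We have not determined the best constants. We have also not studied conditions on $F$ under which every stationary point of $\Psi_{\theta p}$ solves (1.1).
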